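\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Value of Mediation with Two Senders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how much a trusted mediator can be worth when two senders and a receiver may talk for arbitrarily long over pairwise private channels, with no public channel and no correlated randomness. Arieli, Geffner and Tennenholtz showed that a mediator does not help the players if there is one sender and two actions, or if there are at least three senders. They also stated that, with two senders, it never helps all three players at once. We show that neither result extends to two senders and that the last statement is false.

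For every $k\ge 2$ we construct games with $k$ actions and nonnegative utilities in which a single mediated equilibrium gives each sender arbitrarily many times, and the receiver almost $k$ times, the best expected utility that player gets in any long cheap talk equilibrium. The factor $k$ is optimal. For $k=2$ the senders have independent private types, and for $k\ge3$ both of them know the state. With two actions and fully informed senders the receiver never gains from mediation, although a sender can. The lower bounds persist for sufficiently precise approximate equilibria.
\end{abstract}

\section{Introduction}

A central question in the theory of strategic communication is whether players who can talk freely have any use for a trusted mediator. Arieli, Geffner and Tennenholtz~\cite{AGT} (AGT from now on) study this question in games where informed senders try to influence the action of an uninformed receiver. They measure the answer by the \emph{value of mediation}: the best equilibrium welfare with a mediator, divided by the best equilibrium welfare when the players exchange private messages for as many rounds as they like.

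AGT identify two situations in which the value of mediation is $1$ for the utility of every player. In the first, there is one sender and the receiver has two actions. In the second, there are at least three senders, so the players can simulate the mediator by secure computation. For the remaining case of two senders, they state that a mediator can never make all three players better off~\cite[Corollary~4]{AGT}. These statements suggest that mediation has little to offer with two senders, especially if the actions are binary or if the senders know the same things and can be checked against each other.

Our aim is to find the worst-case value of mediation with two senders. We keep the communication model of AGT, in which each pair of players has a private channel and there is no public channel or correlation device. Utilities are nonnegative, may depend on both senders' types, and are compared ex ante. A receiver with $k$ actions gets a $1/k$ fraction of his full-information utility without listening to anyone, so his value of mediation is at most $k$. It turns out that this trivial bound is the right one.

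Our first result concerns binary actions. We construct games with two independently informed senders in which one mediated equilibrium beats the best that long cheap talk offers to each player, by an arbitrarily large factor for each sender and by a factor arbitrarily close to $2$ for the receiver. Hence, with binary actions, two is the only number of senders for which a mediator can help the players. This also disproves Corollary~4 of AGT. In fact, that statement already fails in a game with two actions, two types per sender, and senders whose utilities are identical.

Our second result concerns senders who both know the state. For every $k\ge3$ we obtain the same simultaneous improvement with $k$ actions, now with a factor arbitrarily close to $k$ for the receiver. The restriction to $k\ge3$ is necessary: with two actions and fully informed senders, one round of talk gives the receiver as much as any mediator.

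Both results come from the same tension. When the senders contradict each other, the receiver does not know who deviated, so his response must deter both of them, and for this he needs information about the state. But he can obtain that information at will, by cutting off one sender and staging a contradiction in front of the other. In our games, whenever communication is of any substantial use to the receiver, a staged contradiction is of even more use.

\subsection{Related Literature}

Strategic information transmission goes back to Crawford and Sobel~\cite{CS}, and our model of unbounded conversation to Aumann and Hart~\cite{AH}. Krishna and Morgan~\cite{KM} and Battaglini~\cite{Bat} showed how much a receiver can gain by comparing the reports of two informed senders. The value of mediation was introduced for complete-information games by Ashlagi, Monderer and Tennenholtz~\cite{AMT} and adapted to long cheap talk by AGT, who also gave a game with one sender and three actions in which a mediated equilibrium Pareto-dominates long cheap talk. In earlier work~\cite{AGT2}, the same authors characterized the mediated outcomes for two fully informed senders and two actions. Our short proof that the receiver does not gain in that case uses the order constraints behind their characterization.

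A long line of work replaces the mediator with cheap talk. Four players suffice (Forges~\cite{Forges}; Abraham, Dolev, Gonen and Halpern~\cite{ADGH}). The general results for three players need something more, such as a correlation device~\cite{Forges}, a suitable punishment~\cite{BP,ADGH}, or a broadcast channel (Rabin and Ben-Or~\cite{RB}). Most recently, Kuwahara~\cite[Theorem~1]{Kuw} showed that three players who can send real-valued messages both privately and publicly can implement every mediated equilibrium outcome exactly, in four rounds. Our lower bounds allow real-valued messages, so they also measure the value of a public channel.

On the negative side, Abraham, Dolev and Halpern~\cite{ADH} gave games in which a particular mediated equilibrium cannot be reproduced when there are too few players. The work closest to ours in technique is that of Alon, Cohen, Omri and Suad~\cite{ACOS} and Alon and Omri~\cite{AO}. They showed that some three-party functions cannot be securely computed without broadcast, even if only one party receives an output. The simulation in our Lemma~\ref{lem:chain} is a version of the hexagon argument of Fischer, Lynch and Merritt~\cite{FLM}, and the idea that the party with the output can use such a simulation to learn too much comes from~\cite{ACOS,AO}.

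These impossibility results do not bound the value of mediation. An equilibrium does not have to be a secure protocol, and players who cannot implement one outcome may be able to implement another that is just as good. Our contribution is the construction of games in which the simulation rules out \emph{every} outcome that is noticeably better than silence, while a mediator gives the receiver almost his full-information utility.

\section{Formal Definitions}

A \emph{two-sender game} $\Gamma$ has two senders $s_1,s_2$ and a receiver $r$. It consists of finite type sets $X$ and $Y$ for $s_1$ and $s_2$, a prior $q\in\Delta(X\times Y)$, a finite set $A$ of actions for the receiver, and utilities
$$u_1,u_2,u_r: X\times Y\times A\longrightarrow \mathbb{R}_{\ge0}.$$
Each sender observes her own type, and the receiver has no private information. These are the information aggregation games of AGT with two senders. The senders are \emph{fully informed} if $X=Y$ and $q$ is supported on the diagonal. In that case we call the common type the \emph{state} and write $u_i(t,a)$ for $u_i(t,t,a)$.

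An \emph{outcome} is a map $\mu:X\times Y\to\Delta(A)$. We extend utilities linearly to $\Delta(A)$ and set
$$u_i(\mu)=\sum_{x,y}q(x,y)\,u_i(x,y,\mu(x,y)).$$
For $\varphi:A\to A$ and $\alpha\in\Delta(A)$, we denote by $\varphi\alpha$ the distribution of $\varphi(a)$ when $a$ is drawn from $\alpha$. If $A=\{0,1\}$, we identify a distribution with the probability of action $1$. We write $[E]$ for the indicator of a condition $E$.

\subsection{Games with Communication}

In the \emph{long cheap talk extension} $\Gamma_{CT}$, each player has a private random seed. The seeds are independent of each other and of the types. In each round $1,2,\ldots$, the players simultaneously send one message to each other player. A message is seen only by its recipient, who knows who sent it. Messages belong to an arbitrary measurable space, one element of which stands for silence.

A strategy specifies a player's messages in each round as a measurable function of that player's type, seed, and previously received messages. The receiver's strategy also specifies his action, as a measurable function of his seed and of the whole sequence of messages he received. As in~\cite{AH}, there are infinitely many rounds and the conversation is not required to end. All our proofs apply unchanged if there is a finite deadline.

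A strategy profile $\vec\sigma=(\sigma_1,\sigma_2,\sigma_r)$ induces an outcome in the obvious way. It is a \emph{$\delta$-equilibrium} if no player can gain more than $\delta$ in expectation by deviating, and a \emph{Nash equilibrium} if this holds with $\delta=0$.

In the \emph{mediator extension} $\Gamma_d$, the players talk only to a trusted mediator. By the revelation principle~\cite{Mye}, it is enough to consider canonical profiles: the senders report their types $x$ and $y$, the mediator draws an action from $\mu(x,y)$, and the receiver plays it. We call $\mu$ a \emph{mediated equilibrium} if no type of either sender gains by misreporting, and $u_r(\varphi\mu)\le u_r(\mu)$ for all $\varphi:A\to A$. Note that $\mu$ must also be specified on pairs of reports that have probability zero.

\subsection{The Value of Mediation}

Given a welfare function $w:X\times Y\times A\to\mathbb{R}_{\ge0}$, let $NE^w(\Gamma_{CT})$ and $NE^w(\Gamma_d)$ be the suprema of its expectation over the Nash equilibria of the two extensions. Following AGT, the \emph{value of mediation} is
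$$M^w(\Gamma)=\frac{NE^w(\Gamma_d)}{NE^w(\Gamma_{CT})},$$
where $0/0=1$ and $c/0=+\infty$ for $c>0$. We will bound the values of all three players using a single mediated equilibrium.

\begin{definition}
A mediated equilibrium $\mu$ is an \emph{$(N,c)$-improvement} if
$$u_1(\mu)>N\cdot NE^{u_1}(\Gamma_{CT}),\qquad u_2(\mu)>N\cdot NE^{u_2}(\Gamma_{CT}),\qquad u_r(\mu)>c\cdot NE^{u_r}(\Gamma_{CT}).$$
\end{definition}

In particular, all three players strictly prefer a $(1,1)$-improvement to every Nash equilibrium of $\Gamma_{CT}$.

\section{Main Results}

Our first theorem shows that the binary-action theorem of AGT does not survive the addition of a second sender.

\begin{theorem}\label{thm:binary}
For all $N>0$ and $\epsilon\in(0,1)$ there is a two-sender game with two actions and independent uniformly distributed types, with $|X|=4$ and $|Y|=3$, that has an $(N,2-\epsilon)$-improvement.
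\end{theorem}

With three or more actions, the senders do not need to have different information.

\begin{theorem}\label{thm:informed}
For all $k\ge3$, $N>0$ and $\epsilon\in(0,1)$ there is a game with two fully informed senders, $k$ actions and $k+1$ equally likely states that has an $(N,k-\epsilon)$-improvement.
\end{theorem}

The receiver's factor is optimal in both theorems, and Theorem~\ref{thm:informed} does not extend to $k=2$.

\begin{proposition}\label{prop:upper}
Let $\Gamma$ be a two-sender game with $k$ actions. Then $M^{u_r}(\Gamma)\le k$. If $k=2$ and the senders are fully informed, then $M^{u_r}(\Gamma)=1$.
\end{proposition}

Together, these results give the worst-case value of mediation.

\begin{corollary}
Fix $k\ge2$. Over two-sender games with $k$ actions, the supremum of $M^{u_r}$ is $k$, and the suprema of $M^{u_1}$, $M^{u_2}$ and $M^{u_1+u_2+u_r}$ are infinite. For $k\ge3$, the same holds over games with fully informed senders.
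\end{corollary}

The claim about the sum follows by multiplying $u_r$ by a small positive constant, which does not change the equilibria.

The games in Theorems~\ref{thm:binary} and~\ref{thm:informed} use payoffs of very different magnitudes in order to reach the extreme ratios. The next example shows that a Pareto improvement requires neither this nor any conflict between the senders.

\begin{example}\label{ex:small}
Let $X=Y=A=\{0,1\}$, let $q$ be uniform, and let the utilities be
$$\begin{array}{c|cc}
u_1=u_2 & a=y & a\ne y\\ \hline
x=0 & 0 & 2\\
x=1 & 1 & 0
\end{array}
\qquad\qquad
\begin{array}{c|cc}
u_r & a=y & a\ne y\\ \hline
x=0 & 5 & 0\\
x=1 & 0 & 2
\end{array}$$
Let $\mu^*$ recommend action $y$ with probability $5/7$ if $x=0$, and with probability $1$ if $x=1$.
\end{example}

The senders disagree with the receiver at every type profile, but the relative stakes depend on $x$. The mediator arranges a trade in which the senders get their way when $x=1$ and the receiver usually gets his way when $x=0$. Long cheap talk achieves no part of this trade.

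\begin{proposition}\label{prop:small}
In Example~\ref{ex:small}, every Nash equilibrium of $\Gamma_{CT}$ gives $3/4$ to each sender and $7/4$ to the receiver, which is what they get without communication. The outcome $\mu^*$ is a mediated equilibrium that gives each player $1/28$ more.
\end{proposition}

Finally, the exception in Proposition~\ref{prop:upper} applies only to the receiver.

\begin{example}\label{ex:sender}
There are two fully informed senders, two actions, and three equally likely states $t_1,t_2,t_3$. The utilities are
$$\begin{array}{c|cc}
u_1&0&1\\ \hline t_1&0&1\\ t_2&1&0\\ t_3&0&1
\end{array}\qquad\quad
\begin{array}{c|cc}
u_2&0&1\\ \hline t_1&1&0\\ t_2&0&1\\ t_3&0&1
\end{array}\qquad\quad
\begin{array}{c|cc}
u_r&0&1\\ \hline t_1&0&1\\ t_2&2&0\\ t_3&0&1
\end{array}$$
\end{example}

\begin{proposition}\label{prop:sender}
In Example~\ref{ex:sender}, $M^{u_2}(\Gamma)\ge 15/14$.
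\end{proposition}

\section{Proof of Theorem~\ref{thm:binary}}

The proof has two parts. First we show that the outcome of any long cheap talk equilibrium satisfies a finite system of linear inequalities, which describe what happens when the senders contradict each other. This part applies to every two-sender game and is used in all our lower bounds. Then we construct a game in which the system has no useful solution.

\begin{definition}\label{def:admissible}
An outcome $\mu$ is \emph{admissible} if there is a map $\nu:X\times Y\times X\times Y\to\Delta(A)$ such that the following conditions hold.
\begin{itemize}
\item[(a)] For all $\hat x,x,x'\in X$ and $y'\in Y$,
$$\sum_{y}q(\hat x,y)\,u_1\big(\hat x,y,\nu(x,y,x',y')\big)\le\sum_y q(\hat x,y)\,u_1\big(\hat x,y,\mu(\hat x,y)\big).$$
\item[(b)] For all $\hat y,y,y'\in Y$ and $x\in X$,
$$\sum_{x'}q(x',\hat y)\,u_2\big(x',\hat y,\nu(x,y,x',y')\big)\le\sum_{x'}q(x',\hat y)\,u_2\big(x',\hat y,\mu(x',\hat y)\big).$$
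\item[(c)] For all $x'\in X$, $y'\in Y$ and $\varphi:A\to A$,
$$\sum_{x,y}q(x,y)\,u_r\big(x,y,\varphi\nu(x,y,x',y')\big)\le u_r(\mu).$$
\item[(d)] For all $\varphi:A\to A$, we have $u_r(\varphi\mu)\le u_r(\mu)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:chain}
The outcome of every Nash equilibrium of $\Gamma_{CT}$ is admissible.
\end{lemma}

\begin{proof}
Let $\vec\sigma$ be a Nash equilibrium with outcome $\mu$. Given $(x,y,x',y')$, arrange five machines with independent seeds on a path:
$$\underbrace{\sigma_1(x)}_{P_1}\ \longleftrightarrow\ \underbrace{\sigma_2(y)}_{P_2}\ \longleftrightarrow\ \underbrace{\sigma_r}_{P_3}\ \longleftrightarrow\ \underbrace{\sigma_1(x')}_{P_4}\ \longleftrightarrow\ \underbrace{\sigma_2(y')}_{P_5}.$$
Each machine runs the indicated strategy with the indicated type, and treats each neighbor as the player whose strategy that neighbor runs. Each of $P_2,P_3,P_4$ has one neighbor for each of the other two players. The machines $P_1$ and $P_5$ have no neighboring receiver. They get silence on that channel in every round, and whatever they send on it is discarded.

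Strategies are defined on all sequences of incoming messages. Therefore the seeds determine all messages, by induction on the round, and they also determine the action of $P_3$. Let $\nu(x,y,x',y')$ be the distribution of this action.

Any one player can create this system in $\Gamma_{CT}$ while the other two follow $\vec\sigma$.

Suppose that $s_1$, when her type is $\hat x$, runs $P_1$, $P_4$ and $P_5$ with types $x,x',y'$ of her choice. She connects $P_1$ to her channel with $s_2$, and $P_4$ to her channel with $r$. Then the real $s_2$, with her true type $y$, is in the position of $P_2$, and the real receiver is in the position of $P_3$. Conditional on $y$, the action has distribution $\nu(x,y,x',y')$. This deviation is not profitable, which gives (a).

Suppose that $s_2$, when her type is $\hat y$, runs $P_1$, $P_2$ and $P_5$ with types $x,y,y'$ of her choice. She connects $P_2$ to her channel with $r$, and $P_5$ to her channel with $s_1$. Then the real receiver is $P_3$, and the real $s_1$, with her true type $x'$, is $P_4$. This gives (b).

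Suppose that $r$ is silent towards $s_1$, ignores her messages, and runs $P_3$, $P_4$ and $P_5$ with types $x',y'$ of his choice, connecting $P_3$ to his channel with $s_2$. Then the real senders are $P_1$ and $P_2$. If he plays $\varphi(a)$ whenever $P_3$ chooses $a$, he gets the left-hand side of (c). This gives (c).

Finally, (d) holds because $r$ can follow $\sigma_r$ and then apply $\varphi$ to its action.
\end{proof}

We now define the game. Fix $\eta\in(0,1/2)$, and let $X=\{C,H,L,*\}$, $Y=\{0,1,*\}$ and $A=\{0,1\}$. The prior is uniform over the $12$ type profiles. The utilities are given by the following table, where $y\in\{0,1\}$, and are $0$ at all other profiles.
$$\begin{array}{c|ccc}
 & u_1 & u_2 & u_r\\ \hline
(C,y) & \eta\,[a\ne y] & 0 & [a=y]\\
(H,y) & \eta\,[a=1] & \eta(1-\eta)\,[a=0] & 0\\
(L,y) & \eta\,[a=0] & \eta\,[a=1] & 0\\
(*,*) & [a=1] & [a=1] & \eta\,[a=0]
\end{array}$$

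Intuitively, the receiver wants to learn the bit $y$, and type $C$ wants him not to. To deter type $C$, the action must track $y$ at least as well after a contradiction as it does in equilibrium. The senders have opposite interests at $H$ and $L$. Their conflict forces the action to track $y$ better, by a factor $1/(1-\eta)$, when $s_1$ claims to be $H$ than when she claims to be $L$. The receiver then profits from simulating a sender who claims to be $H$. The profile $(*,*)$ is where he pays the senders for their information.

\begin{lemma}\label{lem:bin-med}
This game has a mediated equilibrium $\mu^*$ with $12u_1(\mu^*)\ge1$, $12u_2(\mu^*)\ge1$ and $12u_r(\mu^*)=2-\eta$.
\end{lemma}

\begin{proof}
Let the probability of action $1$ be
$$\begin{array}{c|ccc}
\mu^* & 0 & 1 & *\\ \hline
C & \eta/2 & 1-\eta/2 & 1-\eta/2\\
H & 0 & 1 & 1\\
L & \eta/2 & 1-\eta/2 & 1-\eta/2\\
{*} & \eta/2 & 1-\eta/2 & 1
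\end{array}$$
Types $H$ and $L$ care about a report $x$ only through $\mu^*(x,0)+\mu^*(x,1)$, which equals $1$ for every $x$. Type $C$ wants to minimize $\mu^*(x,1)-\mu^*(x,0)$, and the report $C$ does so. Types $0$ and $1$ of $s_2$ care about a report $y$ only through $\mu^*(L,y)-(1-\eta)\mu^*(H,y)$, which equals $\eta/2$ for every $y$. Type $*$ of each sender gets her highest possible utility by telling the truth. Thus no sender gains by misreporting, and the profile $(*,*)$ alone contributes $1/12$ to each sender's utility.

Multiplied by $12$, the receiver's utility is $2-\eta$ if he obeys, $1+\eta$ if he always plays $0$, $1$ if he always plays $1$, and $2\eta$ if he reverses the recommendation. Since $\eta<1/2$, obeying is optimal.
\end{proof}

\begin{lemma}\label{lem:bin-ct}
Every admissible outcome $\mu$ of this game satisfies $12u_1(\mu)\le6\eta$, $12u_2(\mu)\le6\eta$ and $12u_r(\mu)=1+\eta$.
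\end{lemma}

\begin{proof}
Let $\lambda=\mu(C,1)-\mu(C,0)$, so that
\begin{equation}\label{eq:ur}
12u_r(\mu)=1+\eta+\lambda-\eta\,\mu(*,*).
\end{equation}
Let $\nu$ be as in Definition~\ref{def:admissible}. We always take $y'=0$, and write $n(x',y)=\nu(C,y,x',0)$. For $y\in\{0,1\}$ define
$$D(y)=n(L,y)-(1-\eta)\,n(H,y),\qquad E(y)=\mu(L,y)-(1-\eta)\,\mu(H,y).$$
Condition (b) with $x=C$ gives $D(y)\le E(\hat y)$ for all $y,\hat y\in\{0,1\}$. Condition (a) with $x=C$, applied with $\hat x=x'=H$ and with $\hat x=x'=L$, gives
\begin{align*}
n(H,0)+n(H,1)&\le\mu(H,0)+\mu(H,1),\\
n(L,0)+n(L,1)&\ge\mu(L,0)+\mu(L,1).
\end{align*}
Hence $D(0)+D(1)\ge E(0)+E(1)$, and so all four numbers are equal. The equality $D(0)=D(1)$ reads
\begin{equation}\label{eq:amplify}
n(L,1)-n(L,0)=(1-\eta)\big(n(H,1)-n(H,0)\big).
\end{equation}

By (a) with $\hat x=x=C$ and $x'=L$, the left-hand side of \eqref{eq:amplify} is at least $\lambda$. To bound the right-hand side, apply (c) with $x'=H$ and $\varphi$ the identity:
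$$n(H,1)-n(H,0)-\eta\,\nu(*,*,H,0)\le\lambda-\eta\,\mu(*,*).$$
By (a) with $\hat x=x=*$ and $x'=H$, we have $\nu(*,*,H,0)\le\mu(*,*)$. Therefore $n(H,1)-n(H,0)\le\lambda$. Equation~\eqref{eq:amplify} now gives $\lambda\le(1-\eta)\lambda$, that is, $\lambda\le0$.

On the other hand, (d) with $\varphi\equiv0$ and \eqref{eq:ur} give $\lambda\ge\eta\,\mu(*,*)$. Thus $\lambda=\mu(*,*)=0$, and $12u_r(\mu)=1+\eta$. The senders get nothing at $(*,*)$, and at most $\eta$ at each of the six other profiles in the table of utilities.
\end{proof}

By Lemmas~\ref{lem:chain}, \ref{lem:bin-med} and~\ref{lem:bin-ct}, $\mu^*$ is an $(N,2-\epsilon)$-improvement as soon as $1/(6\eta)>N$ and $(2-\eta)/(1+\eta)>2-\epsilon$. Both hold for small $\eta$. This proves Theorem~\ref{thm:binary}.

\section{Proof of Theorem~\ref{thm:informed}}

In this game the receiver wants to match the state, $s_1$ wants him to miss it, and $s_2$ has a slight preference for the action just above it. In addition, in each state there is one action that $s_2$ strongly dislikes. A mediator can follow the report of $s_2$ almost always, and deter her from lying with a small probability of the disliked action. Without a mediator this unravels in two steps. First we show that the receiver cannot match the highest state. Consequently the highest action is worthless to him in equilibrium, and he profits from staging any contradiction in which it is used as a punishment. In the second step we show that, without this punishment, the lower states cannot be communicated either.

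Fix $k\ge3$ and $0<\eta\le 1/(10k)$. Let $A=\{0,\ldots,k-1\}$, and write $z=k-1$ and $\ell=k-2$. Note that $\ell\ge1$. The state is uniformly distributed over $A\cup\{*\}$. For $t\in A$, the action that $s_2$ dislikes is
$$\pi(t)=\begin{cases} z & \text{if } t\le k-3,\\ 0 & \text{if } t\in\{\ell,z\}.\end{cases}$$
Observe that $\pi(t)\notin\{t,t+1\}$. In the states $t\in A$, the utilities are
\begin{align*}
u_1(t,a)&=\eta\,[a\ne t],\\
u_2(t,a)&=\eta\,\big([a\ne\pi(t)]+\eta\,[a=t+1]\big),\\
u_r(t,a)&=w_t\,[a=t]+b_t\,[a=0],
\end{align*}
where $w_t=(1-\eta)^t$, $b_z=\eta^4$, $b_\ell=\eta^5$, and $b_t=0$ for $t\le k-3$. In state $*$, they are
$$u_1(*,a)=u_2(*,a)=[a\ne0],\qquad u_r(*,a)=\eta\,[a=0].$$
We write $U_i=(k+1)u_i$ for expected utility multiplied by the number of states.

\begin{lemma}\label{lem:inf-med}
This game has a mediated equilibrium $\mu^*$ with $U_1(\mu^*)\ge1$, $U_2(\mu^*)\ge1$ and $U_r(\mu^*)\ge k(1-k\eta)$.
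\end{lemma}

\begin{proof}
The mediator acts as follows.
\begin{itemize}
\item If both senders report $t\in A$, it recommends $t$ with probability $1-\eta$. With probability $\eta$ it recommends $t+1$ if $t<z$, and $\ell$ if $t=z$.
\item If both report $*$, it recommends $1$.
\item If $s_2$ reports $t$ and $s_1$ reports $t'\ne t$, it recommends $t$ with probability $1-\eta$ and $\pi(t')$ with probability $\eta$. If one of these two actions is undefined because the report is $*$, it uses action $0$ in its place.
\end{itemize}

In state $*$ both senders get their highest utility, $1$, by telling the truth. Consider a state $t\in A$. Action $t$ has probability $1-\eta$ if $s_1$ tells the truth and at least $1-\eta$ if she lies, so she does not gain by lying. If $s_2$ tells the truth, $\pi(t)$ is never recommended and she gets at least $\eta$. If she lies, $\pi(t)$ has probability at least $\eta$, and she gets at most $(1-\eta)\cdot\eta(1+\eta)<\eta$.

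For the receiver, fix a recommendation $a$. It is made with probability $1-\eta$ in state $a$, and with probability at most $\eta$ in any other state of $A$. Obeying it contributes at least $w_a(1-\eta)\ge1-k\eta$ to $U_r$. Replacing it by another action contributes at most $\eta+(\eta+\eta^4+\eta^5)\le4\eta<1-k\eta$. So he obeys, and summing over $a$ gives the bound on $U_r$.
\end{proof}

For the rest of the section, fix an admissible outcome $\mu$ and a corresponding $\nu$. Let $\mu_a(t)$ be the probability of action $a$ under $\mu(t,t)$, and let $\nu_a(t,t')$ be its probability under $\nu(t,t,t',t')$. Set $\mu_k=\nu_k=0$.

Condition (a) with $\hat x=x=t$ says that, for every state $t'$,
\begin{equation}\label{eq:A}
\nu_t(t,t')\ge\mu_t(t)\quad\text{for } t\in A,\qquad\text{and}\qquad \nu_0(*,t')\ge\mu_0(*).
\end{equation}
Condition (b) with $\hat y=y'=t'\in A$ says that, for every state $t$,
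\begin{equation}\label{eq:B}
\nu_{\pi(t')}(t,t')\ \ge\ \mu_{\pi(t')}(t')+\eta\,\big(\nu_{t'+1}(t,t')-\mu_{t'+1}(t')\big).
\end{equation}
An action $a\ge1$ pays the receiver only in state $a$. By (d), he does not gain by replacing it with $a-1$ or with $0$. Since $w_a=(1-\eta)w_{a-1}$, this implies
\begin{equation}\label{eq:D}
\mu_a(a-1)\le(1-\eta)\,\mu_a(a)\qquad\text{and}\qquad \eta\,\mu_a(*)\le w_a\,\mu_a(a)\qquad\text{for } 1\le a\le z.
\end{equation}

\begin{lemma}\label{lem:top}
$\mu_z(z)=0$.
\end{lemma}

\begin{proof}
Apply (c) with $x'=y'=t'$ and $\varphi$ the identity. By \eqref{eq:A}, the terms with coefficients $w_t$ and the term of state $*$ are at least as large under $\nu$ as under $\mu$. Hence the terms with coefficients $b_\ell$ and $b_z$ cannot increase in total. Dividing by $\eta^4$, we get that for every $t'$,
\begin{equation}\label{eq:C}
\eta\,\big(\nu_0(\ell,t')-\mu_0(\ell)\big)+\big(\nu_0(z,t')-\mu_0(z)\big)\le0.
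\end{equation}

First take $t'=z$. By \eqref{eq:B}, $\nu_0(t,z)\ge\mu_0(z)$ for every $t$. So \eqref{eq:C} gives $\mu_0(z)\le\mu_0(\ell)$.

Next take $t'=\ell$. By \eqref{eq:B} with $t=\ell$,
$$\nu_0(\ell,\ell)-\mu_0(\ell)\ge-\eta\,\mu_z(\ell).$$
By \eqref{eq:B} with $t=z$, together with \eqref{eq:A} and $\mu_0(z)\le\mu_0(\ell)$,
$$\nu_0(z,\ell)-\mu_0(z)\ge\eta\,\big(\mu_z(z)-\mu_z(\ell)\big).$$
Substituting both bounds in \eqref{eq:C} gives $\mu_z(z)\le(1+\eta)\,\mu_z(\ell)$. By \eqref{eq:D}, the right-hand side is at most $(1-\eta^2)\,\mu_z(z)$. Therefore $\mu_z(z)=0$.
\end{proof}

\begin{lemma}\label{lem:middle}
For every action $a\ge1$, we have $w_a\,\mu_a(a)\le2\eta^2$ and $\mu_a(*)\le2\eta$.
\end{lemma}

\begin{proof}
The second bound follows from the first by \eqref{eq:D}, and the first holds for $a=z$ by Lemma~\ref{lem:top}. So let $1\le a\le k-2$ and take $t'=a-1$, for which $\pi(t')=z$. By \eqref{eq:B} with $t=a$, followed by \eqref{eq:A} and \eqref{eq:D},
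\begin{equation}\label{eq:leak}
\nu_z(a,t')\ \ge\ \eta\,\big(\mu_a(a)-\mu_a(a-1)\big)\ \ge\ \eta^2\mu_a(a).
\end{equation}

Now apply (c) with $x'=y'=t'$ and the map $\varphi$ that sends $z$ to $a$ and fixes all other actions. We compare $\varphi\nu$ with $\mu$ term by term.
\begin{itemize}
\item In state $a$, the probability of action $a$ increases by at least $\nu_z(a,t')$, by \eqref{eq:A}.
\item In state $z$, the probability of action $z$ is $0$ in both cases, by Lemma~\ref{lem:top}.
\item In any other state $t\in A$, the probability of action $t$ does not decrease, and in state $*$ the probability of action $0$ does not decrease, again by \eqref{eq:A}.
\item The terms with coefficients $b_\ell$ and $b_z$ decrease by at most $\eta^5+\eta^4\le2\eta^4$ in total.
\end{itemize}
Thus (c) implies $w_a\,\nu_z(a,t')\le2\eta^4$. Combined with \eqref{eq:leak}, this gives $w_a\,\mu_a(a)\le2\eta^2$.
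\end{proof}

By Lemma~\ref{lem:middle} and $\eta\le1/(10k)$,
$$U_r(\mu)\le 1+2k\eta^2+(\eta+\eta^4+\eta^5)\le1+4\eta.$$
Each sender gets at most $2\eta$ in each state of $A$, and at most $2k\eta$ in state $*$. Hence $U_1(\mu)\le 4k\eta$ and $U_2(\mu)\le4k\eta$. By Lemmas~\ref{lem:chain} and~\ref{lem:inf-med}, $\mu^*$ is an $(N,k-\epsilon)$-improvement as soon as
$$\frac1{4k\eta}>N\qquad\text{and}\qquad\frac{k(1-k\eta)}{1+4\eta}>k-\epsilon.$$
Both hold for small $\eta$. This proves Theorem~\ref{thm:informed}.

\section{Proof of Proposition~\ref{prop:upper}}

Suppose that the senders are always silent and that the receiver plays an action that is optimal under the prior, whatever he hears. This is a Nash equilibrium of $\Gamma_{CT}$. Since $u_r\ge0$, it gives him
$$\max_a\mathbb{E}\,u_r(x,y,a)\ \ge\ \frac1k\,\mathbb{E}\sum_a u_r(x,y,a)\ \ge\ \frac1k\,\mathbb{E}\max_a u_r(x,y,a).$$
Therefore $M^{u_r}(\Gamma)\le k$.

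Now let $A=\{0,1\}$ and let the senders be fully informed. We consider only states of positive probability. The revelation principle gives $M^{u_r}(\Gamma)\ge1$. For the converse, fix a mediated equilibrium $\mu$ and let $p(t)=\mu(t,t)$. If $s_1$ strictly prefers action $1$ in state $t$ and $s_2$ strictly prefers action $0$ in state $t'$, then truthfulness requires
\begin{equation}\label{eq:order}
p(t')\le\mu(t',t)\le p(t).
\end{equation}
The same conclusion $p(t')\le p(t)$ holds with the roles of the senders exchanged.

We have $p(t)=\int_0^1[p(t)>\theta]\,d\theta$. So, for some $\theta$, the deterministic rule $g(t)=[p(t)>\theta]$ gives the receiver at least $u_r(\mu)$. In particular, $g$ is at least as good for him as either constant action. It is then also at least as good as $1-g$, because the utilities of $g$ and $1-g$ have the same sum as those of the two constant actions. Hence a receiver who learns only $g(t)$ is willing to play it.

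Say that a sender \emph{wants to raise} if she strictly prefers $1$ in some state where $g=0$, and that she \emph{wants to lower} if she strictly prefers $0$ in some state where $g=1$. By \eqref{eq:order} and its counterpart, it is impossible that one sender wants to raise and the other wants to lower.

Let both senders send $g(t)$ to the receiver in the first round and be silent otherwise. The receiver reads any message other than $1$ as $0$, and acts as follows.
\begin{itemize}
\item If neither sender wants to raise, he plays the larger of the two bits.
\item Otherwise, if neither wants to lower, he plays the smaller of the two bits.
\item In the remaining case, one sender wants both to raise and to lower, and the other wants neither. He plays the bit of the latter.
\end{itemize}
In each case, no sender can move the action in a direction she strictly prefers, and the receiver cannot learn more than $g(t)$. We have thus found a Nash equilibrium of $\Gamma_{CT}$ that gives him at least $u_r(\mu)$. This proves Proposition~\ref{prop:upper}.

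\section{Proofs of Propositions~\ref{prop:small} and~\ref{prop:sender}}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
For an outcome $\mu$, let $I_x=\mu(x,1)-\mu(x,0)$. Given $x$, the action equals $y$ with probability $(1+I_x)/2$. Therefore
\begin{equation}\label{eq:small}
u_1(\mu)=u_2(\mu)=\frac34+\frac{I_1-2I_0}{4},\qquad u_r(\mu)=\frac74+\frac{5I_0-2I_1}{4}.
\end{equation}
The outcome $\mu^*$ has $I_0=3/7$ and $I_1=1$, so both variable terms equal $1/28$. Type $0$ of $s_1$ wants to report the $x$ with the smaller $I_x$, and type $1$ the one with the larger, so both strictly prefer the truth. If $s_2$ always lies, or if the receiver always reverses the recommendation, then $I_0$ and $I_1$ change sign and the deviator loses $1/14$. The game and $\mu^*$ are invariant under flipping $y$ and $a$ together, so this loss is split equally between the two types of $s_2$, or between the two recommendations. Thus $\mu^*$ is a mediated equilibrium in which all incentive constraints are strict.

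Now let $\mu$ be admissible, and set $J(x,x')=\nu(x,1,x',0)-\nu(x,0,x',0)$. Condition (a), for $\hat x=0$ and $\hat x=1$, gives
$$I_0\le J(x,x')\le I_1\qquad\text{for all }x,x'.$$
Take (b) with $x=0$, $y'=0$ and $y=1-\hat y$, and sum over $\hat y$. This gives $2J(0,0)-J(0,1)\le I_1-2I_0$, and hence
$$J(0,1)\ge4I_0-I_1.$$
Condition (c) with $x'=1$, $y'=0$ and $\varphi$ the identity gives $5J(0,1)-2J(1,1)\le5I_0-2I_1$. Since $J(1,1)\le I_1$, we get $J(0,1)\le I_0$. Combining the two bounds on $J(0,1)$ yields $I_1\ge3I_0$.

Condition (d) with a constant $\varphi$ gives $5I_0\ge2I_1$. Together with $I_1\ge3I_0$, this implies $I_0\le0$. Together with $I_1\ge I_0$, it implies $I_0\ge0$. So $I_0=0$, and then $I_1=0$. The proposition follows from \eqref{eq:small} and Lemma~\ref{lem:chain}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sender}]
Let $p_j$ be the probability of action $1$ in state $t_j$, and let $d=p_2-p_1$. Then
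$$3u_2=1+d+p_3,\qquad 3u_r=2+p_1-2p_2+p_3.$$
Consider a mediator that uses $(p_1,p_2,p_3)=(0,1/2,1)$ if the reports agree. If they disagree and $s_2$ reports $t_j$, it recommends $1$ with probability $\min(p_j,1/2)$. A lie by $s_1$ changes nothing in $t_1$ and $t_2$, and hurts her in $t_3$. Sender $s_2$ gets her preferred action in $t_1$ and $t_3$, and cannot raise the probability of action $1$ above $1/2$ in $t_2$. The receiver gets $2/3$ under every $\varphi$. So this is a mediated equilibrium, and it has $3u_2=5/2$.

Now take an admissible outcome, and let $n_j=\nu(t_j,t_j,t_2,t_2)$. By (a), $n_1\le p_1$ and $n_2\ge p_2$. By (b), $n_3\le p_2$. Condition (c) with $x'=y'=t_2$ and $\varphi(a)=1-a$ gives
$$p_1-2p_2+p_3\ \ge\ -n_1+2n_2-n_3\ \ge\ d.$$
The left-hand side equals $p_3-p_1-2d\le1-2d$. Thus $d\le1/3$ and $3u_2\le7/3$. By Lemma~\ref{lem:chain}, $M^{u_2}(\Gamma)\ge(5/2)/(7/3)=15/14$.
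\end{proof}

\section{Notes on Punishment and Approximate Equilibria}

It is worth locating the step at which the argument for Corollary~4 of AGT fails. That argument treats a cheap talk equilibrium that is worse for all players as a punishment strategy, and then invokes the three-player implementation theorem of~\cite{ADGH}. However, the Pareto comparison is ex ante, while a sender decides whether to disrupt the conversation after seeing her type. In Example~\ref{ex:small}, everyone prefers $\mu^*$ to silence ex ante, but type $0$ of $s_1$ gets $4/7$ under $\mu^*$ and $1$ under silence. Our examples therefore do not conflict with implementation theorems that require the punishment to be worse for every type.

The lower bounds also do not depend on requiring exact equilibrium.

\begin{proposition}\label{prop:robust}
For every two-sender game and every $\gamma>0$ there is a $\delta>0$, independent of the message spaces and of the number of rounds, such that the outcome of every $\delta$-equilibrium of $\Gamma_{CT}$ is within $\gamma$ of an admissible outcome in every coordinate. The same holds for every strategy profile at which none of the deviations in the proof of Lemma~\ref{lem:chain} gains more than $\delta$.
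\end{proposition}

\begin{proof}
For such a profile, the proof of Lemma~\ref{lem:chain} gives a pair $(\mu,\nu)$ that satisfies (a)--(d) with $\delta$ added to each right-hand side. If the proposition were false, there would be a sequence of such pairs with $\delta\to0$ whose outcomes stay at distance at least $\gamma$ from all admissible outcomes. The pairs lie in a compact set that depends only on the game. Any limit point satisfies (a)--(d), so its outcome is admissible, a contradiction.
\end{proof}

All our upper bounds on cheap talk utilities were proved for arbitrary admissible outcomes. Hence Theorems~\ref{thm:binary} and~\ref{thm:informed} remain true if $NE^{u_i}(\Gamma_{CT})$ is computed over $\delta$-equilibria, for some $\delta>0$ that depends on the game. Moreover, each deviation in Lemma~\ref{lem:chain} only runs at most three copies of the prescribed strategies, so it is efficient whenever they are. Restricting the players to polynomial time and letting them use cryptography therefore does not close the gap, as long as there is no trusted setup.

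Finally, Example~\ref{ex:small} is not a knife-edge case. Perturb its prior and utilities slightly. The outcome $\mu^*$ remains a mediated equilibrium because its incentive constraints are strict, and every long cheap talk equilibrium of the perturbed game is a $\delta$-equilibrium of the original one for a small $\delta$. By Proposition~\ref{prop:robust}, $\mu^*$ is a $(1,1)$-improvement in all sufficiently close games.

\section{Conclusion and Further Work}

We showed that, with two senders who communicate over pairwise private channels, the worst-case value of mediation is unbounded for the senders and equals the number of actions for the receiver, and that a single mediated equilibrium can approach all three bounds. If the senders are fully informed, this remains true exactly when there are at least three actions. Adding a third sender~\cite{ADGH,AGT}, or a public channel with real-valued messages~\cite{Kuw}, removes the whole gap.

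Two questions remain open. First, we proved only that admissibility is necessary, and we do not have a characterization of the outcomes that two senders can implement, exactly or approximately. Second, with two actions and fully informed senders, Proposition~\ref{prop:sender} shows that a sender's value of mediation can exceed $1$, but we do not know its supremum.

\end{document}
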